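\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Complexity Bound for Discrete Consensus-Based Optimization with Noisy Objective Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bellavia and Malaspina gave conditions under which discrete consensus-based optimization with noisy function values brings the expected mean squared distance of the particles from the global minimizer below $\varepsilon$ in $O(\log\varepsilon^{-1})$ iterations. We give a short, self-contained proof of their theorem, with the same rate and the same iteration count. That the accuracy is reached follows from a triangle inequality and a direct bound on the noisy weights. That it is retained up to the last iteration follows because the best particle hardly moves. No result on consensus formation is needed, and the admissible noise does not shrink as the weight parameter grows.
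\end{abstract}

\section{Introduction}
The problem of interest is to find the global minimizer $x^*$ of a smooth, possibly non-convex function $f:\R^d\to\R$ whose values are known only through a stochastic oracle.

Consensus-based optimization (CBO) moves $N$ particles towards an average of their positions with weights proportional to $e^{-\alpha f}$, and perturbs them randomly. It was introduced in \cite{PTTM} and analyzed in the mean-field limit in \cite{CCTT,FKR}. Component-wise diffusion was proposed in \cite{CJLZ}. In discrete time, consensus is proved in \cite{HJK} for a diffusion term shared by all particles and in \cite{KHJK} for independent ones. For exact function values, mean-square convergence is obtained in \cite{BRV} by way of a continuous-time system.

Noisy function values were treated by Bellavia and Malaspina \cite{BM}. Their main result is Theorem 3.20 of \cite{BM}, with its probabilistic version, Theorem 3.21. It states that the expected mean squared distance from $x^*$ decays geometrically down to any level $\varepsilon$, provided that $\alpha$ is large, the noise is small, and some particle is near $x^*$ at one particular iteration. Their proof bounds the diameter of the swarm by ergodicity coefficients and derives almost sure convergence from a martingale argument. It then compares the noisy consensus point with the exact one, and applies the quantitative Laplace principle of \cite{FKR} to the latter. The recent decentralized extension \cite{BFMR} also goes through diameter estimates and a comparison with the exact consensus point.

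Here we prove the theorem without diameters, martingales or the exact consensus point. Only finitely many iterations are involved, so a crude bound on the particles suffices. Moreover, a particle that is worse than the best one by more than the oracle's error can make up has negligible \emph{noisy} weight. Two short lemmas thus show that accuracy $\varepsilon$ is reached within the stated number of iterations, which is the point where the proof in \cite{BM} ends. The theorem also asserts the bound at the remaining iterations, and two further lemmas supply this.

The functional, the argument by first failure and the splitting into good and bad particles come from \cite{FKR,BM}. The last step is modeled on an observation of Byeon, Ha and Won \cite[Proposition 3.1]{BHW}; see also \cite[Section 6]{KHJK}. If the consensus point is replaced by the best particle, then that particle stays in place and the best value cannot increase. We prove an approximate version for finite $\alpha$ and noisy values.

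Section \ref{sec:method} recalls the method, Section \ref{sec:analysis} contains the proof, and Section \ref{sec:conclusions} concludes.

\medskip
{\it Notations.} The Euclidean norm is $\|\cdot\|$, and $\B_r$ is the closed ball of radius $r$ about $x^*$. We put $f_*=f(x^*)$ and $g=f-f_*$, and choose coordinates so that $x^*=0$. Results of \cite{BM} are numbered as in its arXiv version.

\section{The CBO method with noisy evaluations}\label{sec:method}
Let $x^i_k\in\R^d$ be the position of particle $i\in\{1,\dots,N\}$ at iteration $k$, and let $\hat f^i_k$ be the oracle's estimate of $f(x^i_k)$. For $\alpha>0$, the weights and the consensus point are
\[
\hat v_{k,i}=\frac{e^{-\alpha\hat f^i_k}}{\sum_{j=1}^Ne^{-\alpha\hat f^j_k}},
\qquad \hat x_k=\sum_{i=1}^N\hat v_{k,i}\,x^i_k .
\]
Given $\gamma\in(0,1]$ and $\xi>0$, the iteration is
\begin{equation}\label{CBO}
x^i_{k+1}=x^i_k+(\gamma I+\Xi^i_k)(\hat x_k-x^i_k)
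=\big((1-\gamma)I-\Xi^i_k\big)x^i_k+(\gamma I+\Xi^i_k)\hat x_k ,
\end{equation}
where $\Xi^i_k=\diag(\eta^i_{k,1},\dots,\eta^i_{k,d})$. The variables $\eta^i_{k,s}$ are i.i.d.\ $\mathcal N(0,\xi^2)$, and those of step $k$ are independent of all positions and estimates up to iteration $k$. We set
\[
a=\big((1-\gamma)^2+\xi^2\big)^{1/2},\qquad b=(\gamma^2+\xi^2)^{1/2},\qquad
\bar\eta_k=\max_{i,s}|\eta^i_{k,s}| .
\]
Since $\hat x_k$ is a convex combination of the particles, \eqref{CBO} gives, for every $y\in\R^d$,
\begin{equation}\label{growth}
\max_i\|x^i_{k+1}-y\|\le(1+2\bar\eta_k)\max_i\|x^i_k-y\| .
\end{equation}
The error is measured by
\[
V_k=\frac1N\sum_{i=1}^N\|x^i_k-x^*\|^2,\qquad u_k=\E[V_k]^{1/2},\qquad
\hat u_k=\E\big[\|\hat x_k-x^*\|^2\big]^{1/2}.
\]

\section{Convergence Analysis}\label{sec:analysis}
Throughout this section $a<1$ and the six assumptions of \cite{BM} hold.

\medskip
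\noindent\textbf{Assumption A1.} $f$ is positive and of class $C^2$.

\noindent\textbf{Assumption A2.} $\|\nabla^2f\|\le M_H$ on $\R^d$.

\noindent\textbf{Assumption A3.} $x^*$ is the only global minimizer, and $\nabla^2f(x^*)$ is positive definite.

\noindent\textbf{Assumption A4.} Each $x^i_0$ has law $\rho_0$, whose density is supported in some ball $\B_R$ and is continuous and positive at $x^*$.

\noindent\textbf{Assumption A5.} Given the query point $x$, the mean squared error of the oracle is at most $t_0+t_1f(x)^2$.

\noindent\textbf{Assumption A6.} For some $f_\infty,R_0,\beta,\nu>0$ we have $g(x)^\nu\ge\beta\|x\|$ on $\B_{R_0}$ and $g\ge f_\infty$ outside $\B_{R_0}$.

\medskip
Assumption A6 remains true if $R_0$ is decreased and $f_\infty$ is then replaced by $\min\{f_\infty,(\beta R_0)^{1/\nu}\}$. By A1 and A3 we may therefore fix its constants so that $\nabla^2f\succeq mI$ on $\B_{R_0}$ for some $m>0$. For $C\ge0$ let
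\[
q(C)=\tfrac12\min\big\{f_\infty,(\beta C/2)^{1/\nu}\big\},\qquad
r(C)=\max\{s\in[0,R_0]: g\le q(C)\text{ on }\B_s\}.
\]
Both functions are nondecreasing, and by A6
\begin{equation}\label{sublevel}
g(x)<2q(C)\quad\Longrightarrow\quad\|x\|\le C/2 .
\end{equation}

Fix $\tau\in(0,1)$ and $0<\varepsilon<\E[V_0]$; for larger $\varepsilon$ no iteration is needed. The constants of \cite{BM} are
\begin{gather*}
\mu=1-(1-\tau)(1-a^2),\qquad
k_*=\left\lceil\log_{1/\mu}\frac{\E[V_0]}{\varepsilon}\right\rceil,\\
\hat\sigma=\min\left\{\frac{\tau(1-a^2)}{4(b^2+b)},\ \Big(\frac{\tau(1-a^2)}{2b^2}\Big)^{1/2}\right\}.
\end{gather*}
By \eqref{growth}, up to iteration $k_*$ all particles and consensus points have norm at most
\[
Z=R\prod_{k=0}^{k_*-1}(1+2\bar\eta_k).
\]
The law of $Z$ depends neither on $\alpha$ nor on the oracle, and $K=\E[Z^4]^{1/2}$ is finite.

\subsection{One step of the method}

\begin{lemma}\label{lem:step}
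If $u_k\le U$ and $\hat u_k\le\hat\sigma U$, then $u_{k+1}\le\mu^{1/2}U$.
\end{lemma}
\begin{proof}
In the norm $\big(\frac1N\sum_i\E\|y^i\|^2\big)^{1/2}$, the two terms on the far right of \eqref{CBO} have size $au_k$ and $b\hat u_k$, by independence. Hence $u_{k+1}\le(a+b\hat\sigma)U$. Each of $2ab\hat\sigma$ and $b^2\hat\sigma^2$ is at most $\tau(1-a^2)/2$, so $(a+b\hat\sigma)^2\le a^2+\tau(1-a^2)=\mu$.
\end{proof}

\subsection{The noisy weights}
Define the noise level $M_v$ and a single small parameter $h$ by
\[
\mathcal E_k=\max_i|\hat f^i_k-f(x^i_k)|,\qquad
M_v=\max_{k\le k_*}\E[\mathcal E_k^2]^{1/2},\qquad
h=\alpha^{-1/2}+M_v^{1/2}.
\]
Thus ``$\alpha$ large and $M_v$ small'' means ``$h$ small''. Limits as $h\to0$ are uniform over $\alpha$ and the oracle, all other data being fixed. The best value, the set of nearly best particles and the total weight of the others are
\[
g_k=\min_ig(x^i_k),\qquad T_k=\{i: g(x^i_k)<g_k+h\},\qquad
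w_k=\sum_{i\notin T_k}\hat v_{k,i}.
\]

\begin{lemma}\label{lem:weights}
For $k\le k_*$ we have $\E[w_k^2]^{1/2}\le6Nh$ and, for every $C>0$,
\begin{equation}\label{laplace}
\hat u_k^2\le\frac{C^2}4+6NKh+K\,\PP\{g_k+h>2q(C)\}^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
If $\mathcal E_k\le h/4$ and $i\notin T_k$, then $\hat f^i_k$ exceeds the estimate at a best particle by at least $h/2$. Hence $\hat v_{k,i}\le e^{-\alpha h/2}\le 2/(\alpha h)\le2h$. Since $w_k\le1$, in all cases $w_k\le2Nh+4\mathcal E_k/h$, and the first claim follows from $M_v\le h^2$.

If $g_k+h\le2q(C)$, then convexity and \eqref{sublevel} give
\[
\|\hat x_k\|^2\le\sum_i\hat v_{k,i}\|x^i_k\|^2\le C^2/4+w_kZ^2 .
\]
Otherwise $\|\hat x_k\|^2\le Z^2$. Taking expectations and using the Cauchy--Schwarz inequality yields \eqref{laplace}.
\end{proof}

\subsection{The best particle}
This subsection is needed only to continue after accuracy $\varepsilon$ has first been reached. We begin by showing that two separated particles rarely have almost the same value.

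\begin{lemma}\label{lem:ties}
For $k\ge1$, $i\ne j$ and $t>0$, the probability of the event
\[
x^i_k,x^j_k\in\B_{R_0},\qquad|g(x^i_k)-g(x^j_k)|\le h,\qquad\|x^i_k-x^j_k\|\ge t
\]
tends to $0$ as $h\to0$.
\end{lemma}
\begin{proof}
Let $p$ be the probability of the event given the positions and the consensus point at iteration $k-1$. By \eqref{CBO},
\[
x^l_k-\hat x_{k-1}=\big((1-\gamma)I-\Xi^l_{k-1}\big)z^l,\qquad z^l=x^l_{k-1}-\hat x_{k-1}.
\]
Let $\ell$ be the largest absolute value of a coordinate of $z^i$ or $z^j$, say $\ell=|z^i_s|$. Since $a<1$, Markov's inequality gives $p\le2\sqrt d\,\ell/t$. In particular $p=0$ if $\ell=0$.

If $\ell>0$, fix also all Gaussians of this step except $\eta^i_{k-1,s}$. Then $x^j_k$ is fixed, and $x^i_k$ ranges over a line with density at most $1/(2\xi\ell)$. The part of this line in $\B_{R_0}$ consists of at most two segments on which $g$ is monotone. On each of them $g''\ge m$, so values at distance $\lambda$ differ by at least $m\lambda^2/2$. The condition $|g-g(x^j_k)|\le h$ therefore holds on a length at most $2\sqrt{h/m}$ of each segment, and $p\le2\sqrt{h/m}/(\xi\ell)$.

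Multiplying the two bounds eliminates $\ell$ and gives $p^2\le4\sqrt{dh/m}/(\xi t)$.
\end{proof}

\begin{lemma}\label{lem:best}
For $1\le k<k_*$ and $\theta>0$,
\[
\PP\{g_k+h\le f_\infty,\ g_{k+1}>g_k+\theta\}\to0\qquad\text{as }h\to0 .
\]
\end{lemma}
\begin{proof}
Let $j$ be the first index with $g(x^j_k)=g_k$. By \eqref{CBO},
\[
\|x^j_{k+1}-x^j_k\|\le(1+\bar\eta_k)\|\hat x_k-x^j_k\|
\le(1+\bar\eta_k)\Big(\max_{i\in T_k}\|x^i_k-x^j_k\|+2Zw_k\Big).
\]
On the event $g_k+h\le f_\infty$, all particles of $T_k$ lie in $\B_{R_0}$. Restricted to this event, the maximum tends to $0$ in probability, by Lemma \ref{lem:ties} summed over all pairs. So does $w_k$, by Lemma \ref{lem:weights}. The laws of $\bar\eta_k$ and $Z$ are fixed, so the same holds for $\|x^j_{k+1}-x^j_k\|$. The claim follows because $g_{k+1}-g_k\le g(x^j_{k+1})-g(x^j_k)$ and $g$ is uniformly continuous on $\B_{R_0+1}$.
\end{proof}

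\subsection{Iteration complexity}
Let $\bar k$ be the first index $k$ at which
\begin{equation}\label{bark}
\E[V_k]>\varepsilon\quad\text{and}\quad\hat u_k\le C_k:=\hat\sigma u_k
\end{equation}
do not both hold. Lemma \ref{lem:step} with $U=u_k$ gives
\begin{equation}\label{early}
\E[V_k]\le\mu^k\E[V_0]\qquad\text{for }k\le\bar k .
\end{equation}
Since $\mu^{k_*}\E[V_0]\le\varepsilon$, this forces $\bar k\le k_*$. Put $r=r(C_{\bar k})$ and $\mathcal I_{\bar k,r}=\{i:x^i_{\bar k}\in\B_r\}$.

\begin{theorem}[cf.\ {\cite[Theorems 3.20 and 3.21]{BM}}]\label{thm:main}
Let A1--A6 hold and $a<1$. There are $\alpha_*,M_*>0$, independent of $\alpha$ and of the oracle, with the following property. If $\alpha\ge\alpha_*$, $M_v\le M_*$ and
\begin{equation}\label{hit}
\PP\{|\mathcal I_{\bar k,r}|>0\}\ge1-\delta_*,\qquad
\delta_*=\Big(\frac{\hat\sigma^2\varepsilon}{2K}\Big)^2,
\end{equation}
then
\begin{enumerate}[i)]
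\item $\E[V_{\bar k}]\le\varepsilon$, so accuracy $\varepsilon$ is reached within $k_*$ iterations;
\item $\E[V_k]\le\mu^k\E[V_0]$ for $k=0,\dots,k_*$, and in particular $\E[V_{k_*}]\le\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $C_*=\hat\sigma\sqrt\varepsilon$ and $q_*=q(C_*)$. Then $K\delta_*^{1/2}=C_*^2/2$, and \eqref{hit} implies
\begin{equation}\label{hit2}
\PP\{g_{\bar k}>q(C_{\bar k})\}\le\delta_* .
\end{equation}
Let $h$ be so small that $h\le q_*/2$ and $6NKh\le C_*^2/8$.

\smallskip
i) Suppose that $\E[V_{\bar k}]>\varepsilon$. Then $C_{\bar k}>C_*$ and $h\le q(C_{\bar k})$, so \eqref{laplace} and \eqref{hit2} give
\[
\hat u_{\bar k}^2\le\tfrac14C_{\bar k}^2+\tfrac18C_*^2+\tfrac12C_*^2\le C_{\bar k}^2 .
\]
Both conditions in \eqref{bark} then hold at $\bar k$, a contradiction.

\smallskip
ii) By i), $\bar k\ge1$ and $C_{\bar k}\le C_*$, so $\PP\{g_{\bar k}>q_*\}\le\delta_*$. Let $F$ be the union over $1\le k<k_*$ of the events in Lemma \ref{lem:best}, with $\theta=q_*/(2k_*)$. For $h$ small enough, $K\,\PP(F)^{1/2}\le C_*^2/8$. Outside $F\cup\{g_{\bar k}>q_*\}$, induction on $k=\bar k,\dots,k_*$ gives
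\begin{equation}\label{induction}
g_k\le q_*+(k-\bar k)\theta,\qquad\text{and hence}\qquad g_k+h\le2q_*\le f_\infty .
\end{equation}
For $\bar k\le k<k_*$, inequality \eqref{laplace} with $C=C_*$ now yields
\[
\hat u_k^2\le\big(\tfrac14+\tfrac18+\tfrac12+\tfrac18\big)C_*^2
=\hat\sigma^2\varepsilon\le\hat\sigma^2\mu^k\E[V_0].
\]
Lemma \ref{lem:step} with $U=\mu^{k/2}u_0$ therefore extends \eqref{early}, one step at a time, up to $k_*$.

All conditions imposed on $h$ hold below some $h_*>0$ that is independent of $\alpha$ and of the oracle. We take $\alpha_*=4/h_*^2$ and $M_*=h_*^2/4$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorems 3.20 and 3.21]{BM} imply ours.
\begin{enumerate}[a)]
\item Their condition $1-\gamma+8\xi(\log(\sqrt2N))^{1/2}<1$ gives $\xi<\gamma$, and hence $a<1$.
\item Their noise constant is a multiple of $(t_0+t_1M_f^2)^{1/2}$ with $M_f\ge f_*>0$, so it is small only if $t_0$ and $t_1$ are. Our $M_v$ is then small uniformly in $\alpha$, because A2 and A5 give
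\[
M_v^2\le N\Big(t_0+t_1\E\big[(f_*+\tfrac12M_HZ^2)^2\big]\Big).
\]
Their proof requires noise of order $1/\alpha$, whereas $M_*$ does not depend on $\alpha$.
\item They assume \eqref{hit} with $\delta_*$ replaced by $0$, or by $\hat\delta e^{-4\alpha M_f}$ for a constant $\hat\delta$. Both are below $\delta_*$ for large $\alpha$.
\item The index $\bar k$ and the radius $r$ are those fixed in their proof. The radius is written there with $f$ in place of $f-f_*$, which can only make the condition harder to meet. Our choice of the constants in A6 is not used in part i). Given i) we have $C_{\bar k}\le\hat\sigma\sqrt\varepsilon$, so for all small $\varepsilon$ this choice does not change $r$ either.
\end{enumerate}
\end{remark}

The proof is complete. We close by explaining why the tolerance $\delta_*$ was kept independent of $\alpha$. Note that $\hat\sigma\le1/2$, since $1-a^2\le2\gamma\le2b$.

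\begin{remark}
Suppose that the initial positions are independent. By \eqref{sublevel} and \eqref{early}, $r\le C_{\bar k}/2\le u_0/4$. Choose $y$ in the support of $\rho_0$ with $\|y\|\ge u_0$. With a positive probability that does not depend on $\alpha$ or the oracle, all particles start within $3^{-k_*}u_0/2$ of $y$ and $\bar\eta_k\le1$ for all $k<k_*$. By \eqref{growth}, $\mathcal I_{\bar k,r}$ is then empty. So for independent initial positions, the stricter conditions in c) cannot hold when $\alpha$ is large. Condition \eqref{hit} can hold, as we now show.
\end{remark}

\begin{corollary}
Let the initial positions be independent. There is $N_0$ such that, for each $N\ge N_0$, condition \eqref{hit} and the conclusions of Theorem \ref{thm:main} hold whenever $\alpha$ is large enough and $M_v$ is small enough.
\end{corollary}
\begin{proof}
If $\bar k\ge1$, keeping only the Gaussian term of \eqref{CBO}, which is orthogonal to the rest in $L^2$, gives $u_{\bar k}\ge\xi(u_{\bar k-1}-\hat u_{\bar k-1})\ge\xi\sqrt\varepsilon/2$. The last bound also holds if $\bar k=0$, since $\xi<1$. Thus $r\ge r_0:=r(\hat\sigma\xi\sqrt\varepsilon/2)>0$. Put $q_0=q(2r_0)$ and $p_0=\rho_0\{g\le q_0\}$, which is positive by A4. Neither $p_0$ nor $k_*$ depends on $N$, and
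\[
K^2\le R^4\big(Nd\,\E[(1+2|\eta^1_{0,1}|)^4]\big)^{k_*}
\]
grows at most polynomially in $N$. Hence $\PP\{g_0>q_0\}=(1-p_0)^N\le\delta_*/2$ for all large $N$.

Fix such an $N$. A level set of $g$ in $\B_{R_0}$ meets every line in at most two points, so it is Lebesgue null. By independence and A4, Lemma \ref{lem:ties} therefore holds for $k=0$ too, and with it Lemma \ref{lem:best}. The induction \eqref{induction}, started at $k=0$ with $q_0$ in place of $q_*$, gives $g_{\bar k}<2q_0$ outside an event of probability at most $\delta_*/2+o(1)$ as $h\to0$. By \eqref{sublevel}, $g_{\bar k}<2q_0$ places a particle in $\B_{r_0}\subseteq\B_r$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The complexity theorem of \cite{BM} follows from three elementary facts: each step contracts the error while the consensus point is accurate, the noisy weights concentrate on the nearly best particles, and the best value is almost monotone. The argument needs only $(1-\gamma)^2+\xi^2<1$, a condition free of $N$. This allows the hypothesis on the particles' positions to be verified for large independent swarms. We have not tried to optimize the thresholds $\alpha_*$, $M_*$ and $N_0$.

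\begin{thebibliography}{10}
\bibitem{BFMR} S.~Bellavia, M.~Fornasier, G.~Malaspina, T.~Roith: Consensus of consensus: decentralized consensus-based optimization. arXiv:2611.27433 (2026)

\bibitem{BM} S.~Bellavia, G.~Malaspina: A discrete consensus-based global optimization method with noisy objective function. J. Optim. Theory Appl. \textbf{206}, 20 (2025). arXiv:2408.10078

\bibitem{BRV} S.~Bonandin, K.~Riedl, S.~Veneruso: Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654 (2025)

\bibitem{BHW} J.~Byeon, S.-Y.~Ha, J.-H.~Won: Discrete consensus-based optimization. arXiv:2403.03430 (2024)

\bibitem{CCTT} J.A.~Carrillo, Y.-P.~Choi, C.~Totzeck, O.~Tse: An analytical framework for consensus-based global optimization method. Math. Models Methods Appl. Sci. \textbf{28} (2018)

\bibitem{CJLZ} J.A.~Carrillo, S.~Jin, L.~Li, Y.~Zhu: A consensus-based global optimization method for high dimensional machine learning problems. ESAIM Control Optim. Calc. Var. \textbf{27} (2021)

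\bibitem{FKR} M.~Fornasier, T.~Klock, K.~Riedl: Consensus-based optimization methods converge globally. SIAM J. Optim. \textbf{34} (2024). arXiv:2103.15130

\bibitem{HJK} S.-Y.~Ha, S.~Jin, D.~Kim: Convergence and error estimates for time-discrete consensus-based optimization algorithms. Numer. Math. \textbf{147} (2021). arXiv:2003.05086

\bibitem{KHJK} D.~Ko, S.-Y.~Ha, S.~Jin, D.~Kim: Convergence analysis of the discrete consensus-based optimization algorithm with random batch interactions and heterogeneous noises. Math. Models Methods Appl. Sci. \textbf{32} (2022). arXiv:2107.14383

\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse, S.~Martin: A consensus-based model for global optimization and its mean-field limit. Math. Models Methods Appl. Sci. \textbf{27} (2017). arXiv:1604.05648
\end{thebibliography}

\end{document}
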